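# THE WORST-CASE STOPPING TIME OF THE ARIMOTO–BLAHUT ALGORITHM IS OF TOWER TYPE

Claude

*Autonomous unpublished manuscript*

## Summary

Let the Arimoto–Blahut iteration for the capacity of a channel with $k$ inputs be started from the uniform distribution, carried out in exact arithmetic, and stopped when Blahut's upper and lower bounds differ by less than $\varepsilon$. The lower bound is within $\varepsilon$ of the capacity after $(\log k)/\varepsilon$ steps. We prove that nevertheless, for each fixed $\varepsilon>0$, the largest stopping time over all channels with at most $k$ inputs and an arbitrary finite output alphabet is a tower of twos of height $\Theta(k)$. If the number of outputs is also at most $k$, the largest stopping time is still at least doubly exponential in $k$. The examples involve extremely small transition probabilities.

The lower bounds also apply to the error estimate of Csiszár and Tusnády for alternating divergence minimization. Two further examples show that the upper bound has no analogue for mixtures, and that for general convex sets this estimate need not tend to zero, even on a four point space and with convergent iterates.

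*Key words and phrases:* alternating minimization, channel capacity, stopping rule, informational divergence, worst-case iteration count.

## 1. Introduction

Csiszár and Tusnády (1984) showed that several algorithms of statistics and information theory minimize the divergence $D(P\|Q)$ alternately over two convex sets of measures $\mathcal P$ and $\mathcal Q$. For deciding when to stop, they proved that the error of $D(P_n\|Q_n)$ is at most

$$(1.1)\qquad B_n=\log\sup_x\frac{dQ_n}{dQ_{n-1}}(x),$$

cf. their formula (3.11). We ask how long one may have to wait until an estimate of this kind becomes small. Our main concern is the computation of channel capacity, where a sharper estimate is in common use.

Let $W:X\to Y$ be a channel with finite alphabets, rows $W_x$, capacity $C$, and $|X|=k$. Logarithms are natural unless a base is shown. The algorithm of Arimoto (1972) and Blahut (1972) is

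$$(1.2)\qquad q_n=p_nW,\quad D_n(x)=D(W_x\|q_n),\quad p_{n+1}(x)=\frac{p_n(x)e^{D_n(x)}}{Z_n},$$

where $Z_n$ is the normalizing sum. Throughout the paper $p_0$ is uniform. One has $\log Z_n\le C\le\max_xD_n(x)$, and Blahut's rule stops the iteration at the time

$$(1.3)\qquad \tau(W,\varepsilon)=\min\{n:G_n<\varepsilon\},\qquad G_n=\max_xD_n(x)-\log Z_n=\max_x\log\frac{p_{n+1}(x)}{p_n(x)} .$$

We shall also use the error of the upper bound alone,

$$(1.4)\qquad R_n=R_n(W)=\max_xD_n(x)-C .$$

This is the amount by which the worst-case redundancy of $q_n$, as a coding distribution for the sources $W_x$, exceeds the minimax value. We have $0\le R_n\le G_n$, and $G_n\le B_n$ for $n\geq1$, cf. Section 6.

Arimoto proved that $C-\log Z_n\le(\log k)/(n+1)$ for every channel. The asymptotic speed of convergence for a fixed channel was studied by him and by Nakagawa, Takei, Hara and Watabe (2021). Faster variants are due to Matz and Duhamel (2004) and Yu (2010), and a different method with an a posteriori error bound to Sutter, Sutter, Mohajerin Esfahani and Lygeros (2015). Boche, Schaefer and Poor (2022) showed that no algorithm can approximate an optimal input distribution for all computable channels. That obstruction does not concern the value $C$, which is all that (1.3) certifies. We know of no published determination of the worst case of (1.3).

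Write $E_j$ for the $j$-fold iterate of $t\mapsto2^t$, and $\log^*T$ for the least $j$ with $E_j(1)\ge T$. Let $\tau_k(\varepsilon)$ be the supremum of $\tau(W,\varepsilon)$ over all channels with at most $k$ inputs and finitely many outputs. Our main result is that for every $\varepsilon>0$ there is a $c(\varepsilon)>0$ such that, for large $k$,

$$(1.5)\qquad c(\varepsilon)\,k\le\log^*\tau_k(\varepsilon)\le2k+o(k).$$

In particular, $\tau_k(\varepsilon)$ is finite, but no fixed number of exponentiations of $k$ bounds it. We also obtain channels with at most $k$ inputs and at most $k$ outputs for which

$$(1.6)\qquad \tau(W,\varepsilon)\ge2^{2^{c(\varepsilon)k}} .$$

Both lower bounds are proved for $R_n$. Thus they persist even if the exact capacity is supplied in place of $\log Z_n$.

The upper bound is proved in Section 2. Section 3 collects three operations on channels. The main construction is in Section 4, and the lower bounds are deduced in Section 5. In Section 6 we return to (1.1) and to other alternating minimization procedures.

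## 2. An upper bound depending on the input alphabet only

Let $p^*$ achieve capacity and put $q^*=p^*W$. We use the following standard facts, cf. Arimoto (1972), Blahut (1972) and Csiszár and Körner (1981). First, $D(W_x\|q^*)\le C$ for every $x$, with equality if $p^*(x)>0$. Second, the sequence $\log Z_n$ is non-decreasing, and $0\le\log Z_n\le C\le\log k$. Third,

$$(2.1)\qquad \sum_xp^*(x)D_n(x)=C+D(q^*\|q_n).$$

By (1.2), this gives Arimoto's identity

$$(2.2)\qquad D(p^*\|p_n)-D(p^*\|p_{n+1})=(C-\log Z_n)+D(q^*\|q_n).$$

Since $D(p^*\|p_0)\le\log k$, $D_n(x)\ge0$ and $Z_n\le k$, it follows that

$$(2.3)\qquad D(p^*\|p_n)\le\log k,\qquad C-\log Z_n\le\frac{\log k}{n+1},\qquad p_n(x)\ge k^{-n-1}.$$

For any two distributions $P,Q$, the inequality $P\log(Q/P)\le Q-P$ and Pinsker's inequality give

$$(2.4)\qquad \sum P\log^+\frac PQ\le D(P\|Q)+\sum(Q-P)^+\le D(P\|Q)+\min\{1,\sqrt{D(P\|Q)}\}.$$

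**Lemma 1.** Let $q$ be a distribution on $Y$ with $q^*\le e^bq$, and put $\delta=D(q^*\|q)$. Then for every $x\in X$ and $\rho>0$

$$D(W_x\|q)-C\le\frac{b(C+1)}\rho+e^\rho(\delta+\sqrt\delta).$$

*Proof.* The left side is at most $\sum_yW_x(y)\log^+(q^*(y)/q(y))$. Let $F=\{y:W_x(y)>e^\rho q^*(y)\}$. By (2.4) applied to $W_x$ and $q^*$, we have $\rho W_x(F)\le C+1$. Hence $F$ contributes at most $b(C+1)/\rho$. Outside $F$, bound $W_x$ by $e^\rho q^*$ and apply (2.4) to $q^*$ and $q$. □

To use the lemma we look for a wide gap among the probabilities $p^*(x)$. This is the pigeonhole argument over separated scales which is familiar from regularity lemmas in combinatorics.

**Theorem 1.** For every channel with $k$ inputs and every $\varepsilon>0$,

$$\tau(W,\varepsilon)\le E_{2k-1}(t_0^6),\qquad\text{where } t_0=\max(10,k,1/\varepsilon).$$

*Proof.* Define $m_j=\lceil\exp(3t_j^5)\rceil$ and $t_{j+1}=t_j^{m_j}$. The $k$ intervals $(1/t_{j+1},1/t_j)$, $0\le j<k$, are disjoint, and none contains the largest of the numbers $p^*(x)$. Hence one of them contains no $p^*(x)$. For this $j$ write $t=t_j$ and $m=m_j$.

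Summing (2.2), we find an $n<m$ with

$$(C-\log Z_n)+D(q^*\|q_n)\le\frac{\log k}m\le te^{-3t^5}.$$

If $p^*(x)\le t^{-m}$, then $p^*(x)\le p_n(x)$ by (2.3). Otherwise $p^*(x)\ge1/t$, and (2.3), (2.4) give

$$\log\frac{p^*(x)}{p_n(x)}\le t(\log k+1)\le t^2 .$$

Thus $q^*\le e^{t^2}q_n$. Lemma 1 with $\rho=t^5$ yields

$$G_n\le te^{-3t^5}+t^{-2}+2\sqrt t\,e^{-t^5/2}<1/t\le\varepsilon .$$

Consequently $\tau(W,\varepsilon)<m_{k-1}$. As $t_j\ge10$, we have $6m_j\log_2t_j\le2^{t_j^6}$ for each $j$. Therefore $t_{j+1}^6\le E_2(t_j^6)$ and $m_j\le E_1(t_j^6)$, and the assertion follows. □

## 3. Operations on channels

The first operation allows us to add a prescribed reward $\theta(x)$ to $D_n(x)$.

**Lemma 2.** Let $W:X\to Y$ be a channel, $g$ a positive integer, and $0\le\theta(x)\le\log g$ for $x\in X$. There is a channel $X\times\mathbb Z_g\to Y\times\mathbb Z_g$ whose iterates assign probability $p_n(x)/g$ to $(x,i)$, where $p_0$ is uniform and

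$$(3.1)\qquad p_{n+1}(x)\ \text{ is proportional to }\ p_n(x)\exp\{D(W_x\|p_nW)+\theta(x)\}.$$

*Proof.* Choose a distribution $\nu_x$ on $\mathbb Z_g$ of entropy $\log g-\theta(x)$. Let $(x,i)$ produce $(y,j)$ with probability $W_x(y)\nu_x(j-i)$. The input distribution $p(x)/g$ gives the output distribution $pW(y)/g$. The divergence of the row $(x,i)$ from the latter is $D(W_x\|pW)+\theta(x)$. □

The other two operations are based on the sum and the product of channels, cf. Shannon (1956).

**Lemma 3.** Let the channels $W^1,\dots,W^J$ have altogether $k$ inputs and $l$ outputs. There is a channel $W$ with $2k$ inputs and $k+l$ outputs such that

$$R_n(W)\ge\max_jR_n(W^j)-\log2,\qquad n=1,2,\dots$$

*Proof.* Add to the list $k$ channels with one input and one output each. Let $W$ be the block diagonal matrix formed from the whole list, and let $\pi_n^j$ be the mass which $p_n$ gives to block $j$. Superscripts $j$ on the quantities (1.2) refer to the iteration for $W^j$.

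If the conditional distribution of $p_n$ on block $j$ is $p_n^j$, then for $x$ in that block

$$D_n(x)=D_n^j(x)-\log\pi_n^j,\qquad p_n(x)e^{D_n(x)}=p_n^j(x)e^{D_n^j(x)} .$$

By induction, the supposition holds for all $n$. The added blocks show that $Z_n=\sum_jZ_n^j\ge k$, and so $\pi_{n+1}^j=Z_n^j/Z_n\le e^{C(W^j)}/k$. Thus for $n\ge1$

$$D_n(x)\ge D_n^j(x)-C(W^j)+\log k .$$

Since $C(W)\le\log2k$, the proof is complete. □

**Lemma 4.** For every $\varepsilon>0$ and $n^*$ there is a channel $V$ such that, for every channel $W$, one has $R_n(V\otimes W)\ge R_n(W)$ for all $n$, and $R_n(V\otimes W)>\varepsilon$ for $n\le n^*$.

*Proof.* The iterates of a product channel are the products of the iterates, and capacities add. Hence $R_n(V\otimes W)=R_n(V)+R_n(W)$. It suffices to find one channel with $R_n>0$ for all $n$, and to let $V$ be a high power of it.

Take the rows $(\frac12,\frac12)$ and $(1,0)$. The ratio of the second input probability to the first evolves by the strictly increasing map $r\mapsto2r/\sqrt{1+2r}$. Starting from $1$, it never reaches the only positive fixed point $3/2$. Therefore $p_n\ne p^*$, and so $q_n\ne q^*$. Now (2.1) gives $R_n>0$. □

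## 4. Channels with a logarithmic clock

We first describe the idea. One input $o$ soon carries nearly all the probability. The *depth* of an input $x$ is $\log(p_n(o)/p_n(x))$. To keep the algorithm from stopping, it suffices to have at each step some input whose depth decreases by more than $\varepsilon$. An input can serve repeatedly if it is sent down to a greater depth between its periods of service.

The schedule is kept by an input $a_0$ whose depth is close to $\log n$. Here we use the decay of order $1/n$ of a superfluous input which satisfies the optimality condition with equality, the phenomenon analysed by Nakagawa et al. (2021). Pairs of further inputs apply a zigzag function to this depth, and produce a depth which is nearly periodic in $\log n$. That composition of zigzag functions multiplies their numbers of oscillations is a known device, cf. Telgarsky (2016). The periodic depth then drives a last input $\omega$ down and up.

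Fix $\kappa\ge1$ and put $A=e^{22}\kappa$. Let $M\ge2$ and $s\ge1$ be integers, let $\varphi\in\{0,1,\dots,39\}$, and put

$$(4.1)\qquad N=M^s,\quad L_i=20N^{3i+1}\ \ (0\le i\le s+3),\quad H=L_s/2,\quad U=\log N .$$

In this section $N$ is sufficiently large in terms of $\kappa$. Asymptotic notation refers to $N\to\infty$ with $\kappa$ fixed, and is uniform in $M,s,\varphi$ and the time $n$. Since $s\le\log_2N$, every $L_i$ is $e^{o(N)}$. The letter $\xi$ stands for any quantity of absolute value at most $e^{-N+o(N)}$. Note that $2^N\xi=o(1)$.

Let $\Lambda(t)$ be the distance from $t$ to the nearest even integer. Let $f(t)=\Lambda(Mt)$ on $[0,1]$, and extend $f$ by its end values to the left and to the right. Then $f$ has Lipschitz constant $M$, and

$$(4.2)\qquad f(\Lambda(t))=\Lambda(Mt),\qquad f(t)=\sum_{j=0}^M\gamma_j\min(t,j/M)\qquad(t\in\mathbb R).$$

Here $\gamma_0=-M$, $\gamma_j=2M(-1)^{j-1}$ for $0<j<M$, and $\gamma_M=M(-1)^{M-1}$. The positive $\gamma_j$ have sum $M^2$, and the negative ones have sum $-M^2$.

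We define a channel $W$ with the $2s+3$ inputs $o,a_0,a_1,b_1,\dots,a_s,b_s,\omega$. Each output $y$ will be specified by the linear form $rW(y)=\sum_xr(x)W_x(y)$. Put $\varphi_0=\varphi$ and $\varphi_i=0$ for $i\ge1$. Let $x_{ij}=a_i$ if $\gamma_j<0$, and $x_{ij}=b_i$ if $\gamma_j>0$. For each $i=1,\dots,s$ take the three outputs

$$(4.3)\qquad \frac{N^2}{L_i}\{r(a_i)+r(b_i)\},\qquad\frac{r(a_i)}{L_{i+1}},\qquad\frac{r(b_i)}{L_{i+1}},$$

and the $M+1$ outputs

$$(4.4)\qquad \frac{|\gamma_j|}{L_i}\left\{r(x_{ij})+e^{-N-\varphi_{i-1}}r(a_{i-1})+e^{-N-jL_{i-1}/M}r(o)\right\},\qquad0\le j\le M .$$

Finally, take the three outputs

$$(4.5)\qquad \frac{A+\kappa}H\left\{r(\omega)+e^{-N}r(a_s)+e^{-H}r(o)\right\},\qquad\frac12r(o)+\sum_{x\ne o}w_xr(x),\qquad w_or(o),$$

where the numbers $w_x$ are chosen to make every row sum equal to $1$.

Call an entry *faint* if it carries one of the displayed exponential factors. Faint entries are at most $e^{-N}$, and the row of $\omega$ has none. We have $w_o=\frac12-o(1)$ and $w_x=1-o(1)$ for $x\ne o$, so $W$ is a channel. Moreover,

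$$(4.6)\qquad w_{a_0}=1+\xi,\qquad w_{a_i}-w_{b_i}=\xi\quad(1\le i\le s).$$

Choose the rewards

$$\theta(o)=A+1,\qquad\theta(a_0)=A+1-w_{a_0}\log(2w_{a_0}),\qquad\theta(x)=1-w_x\log(2w_x)\ \text{ for the other }x.$$

They lie in $[0,A+1]$, so Lemma 2 applies with $g=\lceil e^{A+1}\rceil$. For the iteration (3.1) write

$$r_n(x)=\frac{p_n(x)}{p_n(o)},\qquad v_n(x)=-\log r_n(x),\qquad z_i(n)=v_n(a_i)+\varphi_i,$$

$$S_n=\log\Big(1+2\sum_{x\ne o}w_xr_n(x)\Big).$$

We often omit $n$, and write $\Delta v=v_{n+1}-v_n$. For two or three numbers $t_j$ we use the soft minimum

$$\operatorname{sm}(t_1,t_2,\dots)=-\log\sum_je^{-t_j},$$

which lies between $\min_j t_j-\log3$ and $\min_j t_j$.

Consider the following conditions at time $n$, where $i=1,\dots,s$ and $\mu_i=\min(v(a_i),v(b_i))$:

$$(4.7)\qquad -1\le v(a_0)\le N;$$

$$(4.8)\qquad \mu_i\ge\min(n,2L_{i-1}),\qquad v(\omega)\ge\min(n,2L_0);$$

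$$(4.9)\qquad \mu_i\le UL_i/N^2,\qquad\max(v(a_i),v(b_i))\le UL_{i+1}.$$

**Lemma 5.** If (4.7)–(4.9) hold at time $n$, then $0\le S\le\log(4s+9)$ and

$$(4.10)\qquad \Delta v(a_0)=\tfrac12S+\xi,$$

$$(4.11)\qquad \Delta v(\omega)=A+(w_\omega-\tfrac12)S-\frac{A+\kappa}H\operatorname{sm}(v(\omega),N+z_s,H)+\xi .$$

Further, for $1\le i\le s$ and $x\in\{a_i,b_i\}$,

$$(4.12)\qquad\begin{aligned}\Delta v(x)={}&A+(w_x-\tfrac12)S-\frac{N^2}{L_i}\operatorname{sm}(v(a_i),v(b_i))-\frac{v(x)}{L_{i+1}}\\&-\sum_{j:\,x_{ij}=x}\frac{|\gamma_j|}{L_i}\operatorname{sm}\Big(v(x),\,N+z_{i-1},\,N+\frac{jL_{i-1}}M\Big)+\xi .\end{aligned}$$

*Proof.* We have $r(a_0)<3$ and $r(x)\le1$ for all other $x$. This gives the bound on $S$, and $\sum_xr(x)\le2s+5$. By (3.1), $\Delta v(x)=F(o)-F(x)$, where

$$F(x)=\theta(x)+\sum_yW_x(y)\log\frac{W_x(y)}{rW(y)} .$$

For a faint entry $w=W_x(y)$ we have $wr(x)\le rW(y)\le2s+5$. Its term in $F(x)$ therefore lies between $-w\log((2s+5)/w)$ and $wv(x)$. As $x\ne\omega$, we have $v(x)\le UL_{s+1}$. There are $e^{o(N)}$ entries, so all faint terms together are $\xi$.

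The middle output of (4.5) contributes $-S/2$ to $F(o)$, and $w_x\log(2w_x)-w_xS$ to every other $F(x)$. The last output of (4.5) contributes $0$. Each remaining entry contributes its own value multiplied by the corresponding depth or soft minimum in (4.11), (4.12). Inserting the rewards and using (4.6), we obtain the three formulas. □

The next lemma shows that these formulas remain valid for a long time, and that $a_0$ acts as a clock.

**Lemma 6.** Conditions (4.7)–(4.9) hold for $0\le n\le2^N+1$. Moreover,

$$(4.13)\qquad |v_n(a_0)-\log n|\le1\qquad\text{for }N^{10}\le n\le2^N+1 .$$

*Proof.* At time $0$ all depths vanish. Suppose that the conditions hold up to a time $n\le2^N$.

The sum over $j$ in (4.12) has absolute value at most $M^2(N+L_{i-1})/L_i=o(1)$. Also $S=O(\log\log N)$. Hence for $x\in\{a_i,b_i\}$

$$\Delta v(x)=\alpha_x-\frac{N^2\mu_i}{L_i}-\frac{v(x)}{L_{i+1}},\qquad A-1\le\alpha_x\le U .$$

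In particular $v_{n+1}(x)\le(1-1/L_{i+1})v_n(x)+U$. For the $x$ which attains $\mu_i$, we also have $v_{n+1}(x)\le(1-N^2/L_i)\mu_i+U$. This proves (4.9) at time $n+1$.

If $v(x)\le3L_{i-1}$, the two subtracted terms are $o(1)$, so $\Delta v(x)\ge1$. Otherwise $v_{n+1}(x)\ge3L_{i-1}-2U\ge2L_{i-1}$. Similarly, (4.11) gives $\Delta v(\omega)\ge1$ if $v(\omega)\le3L_0$, and in any case

$$(4.14)\qquad \Delta v(\omega)\ge-2\kappa .$$

This proves (4.8) at time $n+1$.

For the clock put $h(v)=v+\frac12\log(1+2e^{-v})$. Then $0<h'<1$, and

$$(4.15)\qquad e^v+\tfrac12\le e^{h(v)}=\sqrt{e^{2v}+2e^v}\le e^v+1\qquad(v\ge-1).$$

By (4.6), (4.8) and (4.10), for $m\le n$

$$|v_{m+1}(a_0)-h(v_m(a_0))|\le(2s+1)e^{-\min(m,2L_0)}+|\xi| .$$

These errors have sum at most $5s$, and those with $m\ge N$ have sum $o(1)$. Since $h$ does not increase distances, (4.15) gives

$$(4.16)\qquad v_m(a_0)\le\log(m+1)+5s\le N\qquad(m\le n+1).$$

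Summing (4.10) and using $S\ge0$, we get $v_{n+1}(a_0)\ge-o(1)$. This proves (4.7) and completes the induction.

Finally, (4.16) gives $e^{v_N(a_0)}\le(N+1)e^{5s}\le N^9$. Compare $v_n(a_0)$ with the iterates of $h$ started at time $N$. By (4.15), for $n\ge N$,

$$(1-o(1))\frac{n-N}2\le e^{v_n(a_0)}\le(1+o(1))(n+N^9).$$

This implies (4.13). □

**Lemma 7.** For $2L_{s+3}\le n\le2^N$,

$$(4.17)\qquad \left|\frac{z_s(n)}{L_s}-\Lambda\Big(\frac{\log n+\varphi}{20}\Big)\right|\le0.16 .$$

*Proof.* For $0\le i\le s$ put

$$u_i(n)=\frac{z_i(n)}{L_i},\qquad\bar u_i(n)=\Lambda\Big(\frac{M^i(\log n+\varphi)}{L_0}\Big),\qquad n_i=L_{s+3}+iL_{s+2}.$$

We show by induction on $i$ that $|u_i(n)-\bar u_i(n)|\le\eta_i$ for $n_i\le n\le2^N$, where

$$(4.18)\qquad \eta_0=\frac1{L_0},\qquad\eta_i=M\eta_{i-1}+\frac{2M}{L_{i-1}}+\frac{2U}{N^2}.$$

For $i=0$ this is (4.13), because $0\le\log n+\varphi\le L_0$.

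Let $i\ge1$ and $n\ge n_0$. By (4.8), the first argument of each soft minimum in the sum in (4.12) exceeds the third by at least $L_{i-1}-N\ge19N$. It may thus be omitted at the cost of an error $\xi$. Subtract the equations (4.12) for $a_i$ and $b_i$. Using (4.6) and $\sum_j\gamma_j=0$, we obtain

$$\Delta\big(v(a_i)-v(b_i)\big)=-\frac{v(a_i)-v(b_i)}{L_{i+1}}+\frac1{L_i}\sum_{j=0}^M\gamma_j\operatorname{sm}\Big(z_{i-1},\frac{jL_{i-1}}M\Big)+\xi .$$

The points $jL_{i-1}/M$ are at least $20$ apart. Replacing soft minima by minima therefore changes the last sum by at most

$$2M\sum_j\log\big(1+e^{-|z_{i-1}-jL_{i-1}/M|}\big)\le2M\Big(\log2+\frac{2e^{-10}}{1-e^{-20}}\Big)<1.4M .$$

After this replacement the sum equals $L_{i-1}f(u_{i-1})$, by (4.2). Put $d_n=(v_n(a_i)-v_n(b_i))/L_i$ and $\beta=1/L_{i+1}=L_{i-1}/L_i^2$. Then

$$(4.19)\qquad d_{n+1}=(1-\beta)d_n+\beta\{f(u_{i-1}(n))+\delta_n\},\qquad|\delta_n|\le2M/L_{i-1}.$$

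Now let $n\ge n_i$, and iterate (4.19) over the preceding $L_{s+2}$ steps. This represents $d_n$ as a convex combination of $d_{n-L_{s+2}}$ and the numbers $f(u_{i-1}(m))+\delta_m$ with $n-L_{s+2}\le m<n$. The first of these has weight at most $e^{-N^3}$, and absolute value at most $UN^3$ by (4.9). For the others, the induction hypothesis and (4.2) give

$$|f(u_{i-1}(m))-\bar u_i(m)|\le M\eta_{i-1},$$

while $|\bar u_i(m)-\bar u_i(n)|\le\log(n/m)\le N^{-3}$. It follows that

$$|d_n-\bar u_i(n)|\le M\eta_{i-1}+2M/L_{i-1}+2N^{-3}.$$

The same bound holds for $d_n^+$, as $\bar u_i\ge0$. Since $u_i(n)=d_n^++\mu_i/L_i$ and $0\le\mu_i/L_i\le U/N^2$, the induction step is complete.

Solving (4.18), we find $\eta_s=3N/L_0+O(U/N)=0.15+o(1)$. Since $n_s\le2L_{s+3}$ and $M^s/L_0=1/20$, this proves (4.17). □

We can now follow the input $\omega$.

**Theorem 2.** For every $\kappa\ge1$ there are constants $g$ and $N^*$ with the following property. Let $M\ge2$ and $s\ge1$ be integers with $N=M^s\ge N^*$. Then there exist $40$ channels, each with at most $5gs$ inputs and $5gsM$ outputs, such that for every integer $n$ with

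$$(4.20)\qquad N^{3s+11}\le n\le2^N$$

at least one of them has $R_n\ge\kappa-1$.

*Proof.* Take the channels constructed above for $\varphi=0,\dots,39$, with the rewards realized by Lemma 2. Each has $g(2s+3)$ inputs and $g(s(M+4)+3)$ outputs. Given $n$ as in (4.20), choose $\varphi$ so that $\log n+\varphi$ is within $\frac12$ of an odd multiple of $20$.

Consider first the earlier times $m$ with $ne^{-20.5}\le m\le ne^{-19.5}$. There are at least $ne^{-20}$ of them, and all exceed $2L_{s+3}$. For such $m$, the number $\log m+\varphi$ is within $1$ of an even multiple of $20$. Lemma 7 gives $z_s(m)\le0.21L_s=0.42H$. By (4.11), at these times

$$\Delta v(\omega)\ge A-0.43(A+\kappa)-|\xi|\ge A/2 .$$

Using (4.14) at all other times, we obtain

$$v_n(\omega)\ge\tfrac12Ane^{-20}-2\kappa n\ge n\ge2H .$$

At the time $n$ itself, Lemma 7 gives $z_s(n)\ge(0.975-0.16)L_s\ge1.6H$. The soft minimum in (4.11) is therefore $H-o(1)$. By (4.8) and (4.13), $\sum_{x\ne o}r(x)=o(1)$ at the times $n$ and $n+1$. Thus $S_n=o(1)$, and (4.11) becomes $\Delta v(\omega)=-\kappa+o(1)$. Also, $p_n(o)$ and $p_{n+1}(o)$ are $1-o(1)$. Hence

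$$G_n\ge\log\frac{p_{n+1}(\omega)}{p_n(\omega)}=-\Delta v(\omega)+\log\frac{p_{n+1}(o)}{p_n(o)}=\kappa+o(1).$$

By (2.3), $G_n-R_n\le\log(5gs)/(n+1)=o(1)$, and the theorem follows. □

## 5. Lower bounds for the stopping time

With $s=1$, Theorem 2 covers all times from $N^{14}$ to $2^N$ by means of a bounded number of inputs. Each further exponentiation thus costs only a constant number of letters.

**Theorem 3.** For every $\varepsilon>0$ there is a constant $K=K(\varepsilon)$ such that, for every integer $T\ge16$, the inequalities

$$(5.1)\qquad R_n(W)>\varepsilon,\qquad n=0,1,\dots,T,$$

are satisfied

(i) by a channel with at most $K\log^*T$ inputs and at most $K\log T$ outputs;

(ii) by a channel with at most $K\log\log T$ inputs and at most $K\log\log T$ outputs.

*Proof.* We use Theorem 2 with $\kappa=\varepsilon+2$. Let $n^*$ be a large constant, depending on $\varepsilon$ only. If $T\le n^*$, Lemma 4 suffices. Otherwise put $T_0=T$.

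(i) As long as $T_j>n^*$, define

$$N_j=\lceil\log_2T_j\rceil,\qquad T_{j+1}=N_j^{14}.$$

If $n^*$ is large enough, $T_j>n^*$ implies

$$N_j\ge N^*,\qquad\lceil\log_2T_{j+1}\rceil\le N_j/2,\qquad\lceil\log_2T_{j+1}\rceil^{14}\le\log_2T_j .$$

The recursion therefore ends after at most $2\log^*T$ steps, and $\sum_j N_j=O(\log T)$. For each $j$ take the $40$ channels of Theorem 2 with $s=1$ and $M=N_j$. Their interval (4.20) contains $[T_{j+1},T_j]$. Altogether these channels have $O(\log^*T)$ inputs and $O(\log T)$ outputs.

(ii) As long as $T_j>n^*$, define instead

$$s_j=\lceil\log_2\log_2T_j\rceil,\qquad T_{j+1}=2^{s_j(3s_j+11)} .$$

For large $n^*$ we have $2^{s_j}\ge N^*$, and $s_j$ is at least halved at each step. Take the channels of Theorem 2 with $M=2$ and $s=s_j$. Again (4.20) contains $[T_{j+1},T_j]$. The total numbers of inputs and outputs are $O(\sum_j s_j)=O(\log\log T)$.

In both cases, for each $n^*<n\le T$ one of the chosen channels has $R_n\ge\varepsilon+1$. Lemma 3 combines them into one channel with $R_n\ge\varepsilon+1-\log2>\varepsilon$ for all these $n$. Its product with the channel $V$ of Lemma 4 satisfies (5.1). The last step multiplies the alphabet sizes by constants depending only on $\varepsilon$. □

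Since $G_n\ge R_n$, (5.1) implies $\tau(W,\varepsilon)>T$. Part (i) with $T=E_{\lfloor k/K\rfloor}(1)$ gives the left inequality of (1.5), and Theorem 1 gives the right one. Part (ii) gives (1.6).

*Remarks.* By Theorem 1, the number of inputs in (i) is best possible up to the factor $K$, however many outputs are allowed. Whether the order in (ii) is best possible remains open. The constant $K$ is very large and the entries in (4.4), (4.5) are very small. The theorem measures a channel by its alphabet sizes, not by the number of digits needed to write it down.

The delay is caused by using only the current $q_n$ in the upper bound. Indeed, (1.2) gives

$$\sum_{m<n}D_m(x)=\log\frac{p_n(x)}{p_0(x)}+\sum_{m<n}\log Z_m\le\log k+n\log Z_n .$$

By convexity, the average $\bar q_n=\frac1n\sum_{m<n}q_m$ satisfies

$$\max_xD(W_x\|\bar q_n)-\log Z_n\le\frac{\log k}n .$$

This is the usual averaging argument for multiplicative updates, cf. Freund and Schapire (1999). Thus the averaged output distribution certifies accuracy $\varepsilon$ after $(\log k)/\varepsilon$ steps, while none of the distributions being averaged need do so before a time of tower type.

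## 6. Stopping bounds for other alternating minimization procedures

**(A) The bound (1.1) for channel capacity.** In the representation of Csiszár and Tusnády (1984), Section 5 (B), the iteration (1.2) has $Q_n(x,y)=W_x(y)\Phi_n(x|y)$, where $\Phi_n(x|y)=p_n(x)W_x(y)/q_n(y)$. For $n\ge1$ and each $x$,

$$B_n\ge\sum_yW_x(y)\log\frac{\Phi_n(x|y)}{\Phi_{n-1}(x|y)}=D_n(x)-\log Z_{n-1}\ge D_n(x)-\log Z_n .$$

Hence $B_n\ge G_n$, and the channels of Theorem 3 have $B_n>\varepsilon$ for $1\le n\le T$.

**(B) Mixtures.** Given a distribution $\tilde P$ and measures $\mu_1,\dots,\mu_k$ on a finite set, consider the iteration

$$c_i^{n+1}=c_i^n\sum_y\frac{\tilde P(y)\mu_i(y)}{\sum_jc_j^n\mu_j(y)},\qquad c_i^0=1/k .$$

This is the EM algorithm for mixture weights, and also the portfolio algorithm of Cover (1984). Theorem 5 of Csiszár and Tusnády bounds its error by $\max_i\log(c_i^{n+1}/c_i^n)$, which has the same form as $G_n$. However, Theorem 1 has no analogue here: *with four measures on three points, this bound can exceed $1/6$ for any prescribed number of initial steps.*

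For small $t>0$ take $\tilde P=(1-t^2-t^4,\,t^2,\,t^4)$ and

$$\mu_1=(2,1,t^4/3),\quad\mu_2=(0,1,t),\quad\mu_3=(0,0,1),\quad\mu_4=(1,0,0).$$

Writing $\sigma=t^4c_1/3+tc_2+c_3$, one step of the iteration is

$$c_2'=\frac{t^2c_2}{c_1+c_2}+\frac{t^5c_2}\sigma,\qquad c_3'=\frac{t^4c_3}\sigma,\qquad c_4'=\frac{(1-t^2-t^4)c_4}{2c_1+c_4},$$

and the weights have sum $1$. Let $t\to0$ with $n$ fixed. At $n=1$ we have $c_2\sim t^2/2$, $c_3\sim t^4$ and $\sigma\sim t^3/2$. By induction, for each $n\ge2$ we have $c_2=O(t^4)$, $c_3=O(t^5)$ and $\sigma\sim t^4c_1/3$. Also $c_1^n\to2^n/(2^n+1)$ for $n\ge1$.

Thus $c_1'/c_1$ tends to $8/3$ at $n=0$ and to $6/5$ at $n=1$. At each $n\ge2$, the ratio $c_3'/c_3$ has a limit greater than $3$. As $\log(6/5)>1/6$, the claim follows.

**(C) General convex sets.** After their formula (3.11), Csiszár and Tusnády remark that $B_n\to0$ whenever the underlying set is finite and $Q_n$ converges. This is true if the limit is strictly positive, but it fails in general. Their theorems do not depend on the remark.

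Let $\mathcal P$ consist of all probability distributions on a four point set $X$. For a small $t>0$ put $t_n=t2^{-n}$. Let $\mathcal Q$ be the closed convex hull of the measures

$$Q_n=\big(1-2t_n-2t_n^2,\ \ t_n,\ \ 4^{(-1)^n}t_n^3,\ \ 4^{-(-1)^n}t_n^3\big),\qquad n\ge-1 .$$

The unique minimizer of $D(P\|Q_{n-1})$ over $\mathcal P$ is $P_n=Q_{n-1}/Q_{n-1}(X)$. By strict convexity, $Q_n$ is the unique minimizer of $D(P_n\|Q)$ over $\mathcal Q$ provided that

$$\sum_x\frac{Q_{n-1}(x)}{Q_n(x)}\big(Q_m(x)-Q_n(x)\big)\le0\qquad\text{for all }m\ne n .$$

Put $u=\max(t_m,t_n)$, so that $|t_m-t_n|\ge u/2$. The last two coordinates contribute $O(u^3)$, with an absolute implied constant. The whole sum is therefore

$$(t_m-t_n)\big[2-(1-2t_n+O(t_n^2))(2+2t_m+2t_n)\big]+O(u^3)=-2(t_m-t_n)^2+O(u^3).$$

This is negative for all $m\neq n$ if $t$ is small enough.

Hence $\{P_n\}$ and $\{Q_n\}$ are obtained by alternating minimization between two compact convex sets. All these measures are strictly positive, and both sequences converge to the common point $(1,0,0,0)$ of $\mathcal P$ and $\mathcal Q$. Yet one of the last two coordinates of $Q_n$ doubles at every step, and $B_n=\log2$ for all $n$.
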